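# Online Algorithm Selection with a Limited Number of Solutions per Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gagliolo and Schmidhuber select among $N$ time allocators, each sharing a machine among $K$ algorithms, by treating the allocators as arms of a bandit. The regret is then polynomial in $N$, and they remark that the bound of Exp4, which is logarithmic in $N$, does not readily carry over. We show that it cannot. No method that stops at the first solution has regret $\mathrm{poly}(K,\log N)M^{1-c}$ on $M$ instances, for any $c>0$.

More generally, we let the method wait for up to $b$ solutions of each instance, and put $\kappa=K/(b+\log M)$. Suppose that $K\le M$, $b\le M^{1/12}$ and $\log^2M\le\log N\le M^{1/4}$. We prove that the minimax regret, in units of the bound on losses, is $M^{1-\Omega(1)}$ if and only if $\kappa$ is bounded. If runtimes have density at most 2 with respect to a known independent model, and $\kappa$ is large, it is $M^{1-\Theta(1/\log\kappa)}$ up to constant factors. Our upper bounds do not require the bound on losses to be known.

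## 1 Introduction

When several algorithms are available for a problem, one can learn from past instances how to divide machine time among them. *Offline* methods collect their data by running every algorithm on every training instance. *Online* methods solve each instance once, and learn from whatever that run reveals. They waste no time on instances that are already solved, but they only see the runtime of the algorithm that finishes first.

The online method GambleTA of Gagliolo and Schmidhuber [1] uses a bandit problem solver to choose among $N$ *time allocators*, and does not need a bound on losses. Its authors summarize the price of a large set of allocators as a factor $\sqrt N$ in the regret. (Their explicit bound is linear in $N$. The square root is the usual bandit rate [2].)

This price looks avoidable. All allocators work on the same $K$ algorithms, so running one should teach us about the others. If each allocator picked a single algorithm, Exp4 [2] would replace $N$ with $K\log N$. An earlier version of GambleTA did use Exp4 to mix time shares, and it performs better in the experiments of [1]. Its regret is left without a bound there, one obstacle being that the loss is not convex.

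In this paper we show that such a bound does not exist. When $K/\log N\to\infty$, the worst-case factor $\sqrt N$ can be improved by at most $N^{o(1)}$, and logarithms of $M$, whatever schedules are used.

The obstacle is the rule of stopping at the first solution. To measure its cost, we allow up to $b$ solutions per instance, so that $b=1$ is the online protocol and $b=K$ permits offline data collection. In the parameter range given in the abstract, the regret per instance can decay polynomially in $M$ exactly when
$$K=O(b+\log M).$$
One solution is therefore enough for $O(\log M)$ algorithms. With many more algorithms, a learner must sometimes wait until a constant fraction of them have solved the same instance.

Section 2 reviews related work, and Section 3 defines the game. Section 4 gives the lower bound, and Section 5 a learner with a bound on its regret. Section 6 combines the two, and Section 7 lists what remains open. Proofs are in the appendix.

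## 2 Related work

Earlier results can be sorted along three lines.

**Exact vs. approximate regret.** The online greedy method of Streeter and Golovin [3] has polynomial dependence on $K$, but competes with four times the cost of the best schedule. Gergatsouli and Tzamos [4] also obtain constant factors, for min-sum set cover and Pandora's box. We study exact regret, as in [1].

**Complete vs. censored observation.** Streeter, Golovin and Smith [5] obtain vanishing exact regret per instance by occasionally paying to run all algorithms, as in label-efficient prediction [6]. This corresponds to $b=K$. Our lower bound shows that such runs cannot in general be dispensed with.

**Few vs. many algorithms.** A run that stops at the first solution tests whether the runtime vector lies in an orthant. Castiglioni, Lunghi and Marchesi [7] learn a $K$-dimensional distribution function of bounded density from $\epsilon^{-3}\log(K/\epsilon)^{O(K)}$ such tests on i.i.d. samples. At accuracy $M^{-c}$, this is polynomial in $M$ for $K=O(\log M/\log\log M)$. For time allocation we reach $K=O(\log M)$, on adversarial sequences, and prove that this is the limit.

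The closest lower bound is that of Simchowitz, Jamieson and Recht [8] for best-of-$K$ bandits. They hide a dependent set of arms among otherwise independent ones. Hidden parities also underlie Feldman's lower bound for learning conjunctions [9]. We borrow this idea. In [8], the rules fix the number of arms played. A time allocator has no such limit: it may run all algorithms, interleave them, and observe real-valued times. We therefore need an example in which interleaving gains nothing, and in which information is limited by the number of solutions alone.

Our learner uses three known devices. The first is the Good–Toulmin extrapolation [10], with the Poisson smoothing of Orlitsky, Suresh and Wu [11]. We apply it to a task close to lossy population recovery [12]. The second is the median splitting of multidimensional divide-and-conquer [13]. The third is clipping at the largest value seen so far [14].

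## 3 Time allocation as a game with $b$ solutions per instance

An instance is described by the runtimes $t\in(0,\infty]^K$ of algorithms $a_1,\dots,a_K$. A *schedule* is a map $x:[0,\infty)\to[0,\infty)^K$, nondecreasing in each coordinate, with $\sum_kx_k(\tau)=\tau$. Here $x_k(\tau)$ is the time given to $a_k$ up to time $\tau$.

Write $x<t$ for strict inequality in every coordinate. The time to the first solution is
$$l(x,t)=\int_0^\infty\mathbf 1[x(\tau)<t]\,d\tau. \tag{1}$$
A static share $s$ gives $x(\tau)=\tau s$, and the loss $\min_kt_k/s_k$ of [1]. General schedules cover dynamic allocators.

Before each of $M$ instances, each allocator $\mathrm{TA}_j$, $j=1,\dots,N$, announces a schedule $x^j$. Its loss $l_j=l(x^j,t)$ is at most $\mathcal L$. Schedules and runtimes may depend on the past, but not on the learner's random choices for the current instance.

A **$b$-learner** follows any schedule it likes until the first solution. Whenever an algorithm finishes, the learner sees which one, and when. It may then stop, or continue with a new schedule for the unfinished algorithms and stop later. It must stop by the $b$-th solution, and it pays for all the time it uses. Both versions of GambleTA are 1-learners.

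If $L_E$ and $L_j$ are the cumulative losses of the learner and of $\mathrm{TA}_j$, the *regret* is $\max_jE\{L_E-L_j\}$.

The allocators in [1] model the $K$ runtimes as independent. We call the runtimes **nearly independent** if such a model is right up to a factor 2, in the following sense. Before each instance the learner is given a product law $\nu$. Conditionally on the past and on the announced schedules, $t$ has density at most 2 with respect to $\nu$.

Logarithms without an index are natural. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 4 A lower bound for nearly independent runtimes

Start from independent exponential runtimes of mean 1. These are memoryless, so all schedules have the same expected loss. Now choose a secret set of $r$ algorithms, and bias the parity of the number of its members that exceed their median runtime.

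Sharing time equally among the secret set becomes optimal, even among dynamic schedules. The bias, however, can only be seen by running all $r$ members. A learner that spreads its time over many algorithms obtains its $b$ solutions before it has tested many sets.

**Theorem 1.** *Let $r,b,M\ge1$ and $4\cdot3^r\le N\le\binom Kr$. Put*
$$A=\Big(\frac{7(b+r-1)}r\Big)^r,\qquad \rho=\frac12\min\Big\{1,\sqrt{\frac N{2AM}}\Big\},\qquad \mathcal L=r\Big(1+\log\frac{2^{r+2}}\rho\Big).$$
*There are $N$ fixed static allocators with the following property. For every $b$-learner there is a law of i.i.d. instances, with nearly independent runtimes, under which:*

- *all allocators have losses at most $\mathcal L$;*
- *the best allocator has expected cumulative loss at most $M$;*
- *the regret is at least $\rho M/2^{r+2}$.*

For $b=1$ the regret is thus at least
$$\frac{6^{-r}}{12}\min\{M,\sqrt{NM}\}. \tag{2}$$
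Suppose $N\to\infty$ and $K/\log N\to\infty$. We can take $r=\lceil\log N/\log(K/\log N)\rceil=o(\log N)$, since $\binom Kr\ge(K/r)^r\ge N$. Then $6^{-r}=N^{-o(1)}$ and $\mathcal L=O(r^2+r\log M)$.

In the worst case, then, almost nothing is lost by treating the allocators as unrelated arms. The choice $N=M$, $K=\lceil\log^2M\rceil$ rules out any bound of the form $\mathrm{poly}(K,\log N,\mathcal L)\,M^{1-c}$.

## 5 A learner for games with an unknown bound on losses

Our learner occasionally examines a random subset of the algorithms, and extrapolates to the whole set. Put
$$h=\Big\lfloor\frac{\log_2M}{250}\Big\rfloor,\qquad n=\max\{b,2h\},\qquad u=\max\Big\{2,\frac{6K}n\Big\}.$$
We assume $h\ge1$. Otherwise $M$ is bounded, and the learner can follow any allocator.

Let $S$ contain each algorithm independently with probability $1/u$, and let
$$Z_S(x,t)=|\{k\in S:t_k\le x_k\}|.$$

**Lemma 1.** *The learner can choose a function $f$ with $|f|\le2^h$, and weights $w(x)\in\{0,1\}$, such that for every $x\in[0,\infty)^K$*
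$$\big|E\{w(x)f(Z_S(x,t))\}-P(x<t)\big|\le\epsilon_0.$$
*One choice gives $\epsilon_0=2^{-h/(2u)}$ for every law of $t$. Another gives $\epsilon_0=2\exp(-h/(4\log_2u))$ for nearly independent runtimes.*

Fix a cap $\Lambda>0$. By (1), the quantity
$$y_j=\int_0^\Lambda w(x^j(\tau))\,f\big(Z_S(x^j(\tau),t)\big)\,d\tau$$
estimates $\min\{l_j,\Lambda\}$ with bias at most $\epsilon_0\Lambda$. If $|S|\le b$, all the $y_j$ can be computed by running each member of $S$ for at most $\Lambda$. If $|S|\le2h$, one solution is enough, at the price of a larger variance.

**Lemma 2.** *Let $|S|\le2h$, and let $p$ be a distribution on the allocators. Without knowing $t$, one can draw a point $z\in[0,\Lambda]^K$ supported on $S$, and coefficients $c_j$ with $|c_j|\le2^{31h}\Lambda$, with the following property. For every $t$, the means $y'_j=E\{c_j\mathbf 1[z<t]\}$ satisfy*
$$y'_j\le y_j\ \text{ for all }j,\qquad \sum_jp_j(y_j-y'_j)\le2^{1-h}\Lambda.$$

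Algorithm 1 feeds these estimates to exponential weights. Its cap follows the largest loss observed, and it is never restarted.

> **Algorithm 1** ProbeTA$(K,N,M,b)$
>
> Set $\gamma=M^{-1/6}$, $\eta=M^{-7/12}$, and $\tilde L_j=0$ for all $j$.
>
> Solve instance 1 with $\mathrm{TA}_1$, and let $\Lambda$ be the loss.
>
> For each instance $i=2,\dots,M$:
>
> 1. Set $p_j\propto\exp(-\eta\tilde L_j/\Lambda)$.
> 2. With probability $1-\gamma$, draw $I$ from $p$, solve with $\mathrm{TA}_I$, and set $\Lambda\leftarrow\max\{\Lambda,l_I\}$.
> 3. Otherwise, draw $S$ and *probe*:
>    - If $|S|\le b$, run its members in turn for at most $\Lambda$ each, and set $\hat y_j=y_j$.
>    - If $b<|S|\le2h$, draw $z$ and the $c_j$ from Lemma 2. Run each $a_k$ in turn for time $z_k$, stopping at the first solution, and set $\hat y_j=c_j\mathbf 1[z<t]$.
>    - If $|S|>n$, set $\hat y_j=0$.
>    - If the instance is still unsolved, finish it with $\mathrm{TA}_1$, skipping work already done.
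>    - Add $\hat y_j/\gamma$ to each $\tilde L_j$.

**Theorem 2.** *Let $b\le M^{1/12}$, $\log N\le M^{1/4}$, and $\kappa=\max\{2,K/(b+\log M)\}$. ProbeTA is a $b$-learner that does not use $\mathcal L$. With the corresponding choice in Lemma 1, its regret is at most*

- *$C\mathcal LM^{1-c/\kappa}$ for arbitrary runtimes;*
- *$C\mathcal LM^{1-c/\log\kappa}$ for nearly independent runtimes.*

## 6 How many solutions are needed

Let $R$ be the minimax regret of $b$-learners when $\mathcal L=1$. Let $R^{\rm ind}$ be the same quantity for nearly independent runtimes.

**Theorem 3.** *Let $K\le M$, $b\le M^{1/12}$ and $\log^2M\le\log N\le M^{1/4}$. If $\kappa=K/(b+\log M)\ge52$, then*
$$cM^{1-2/\log\kappa}\le R^{\rm ind}\le CM^{1-c/\log\kappa},$$
$$cM^{1-2/\log\kappa}\le R\le CM^{1-c/\kappa}.$$
*Along any sequence satisfying the first three conditions, with $M\to\infty$, we have $R\le M^{1-\Omega(1)}$ if and only if $K=O(b+\log M)$. The same holds for $R^{\rm ind}$. When $b=1$, the condition $\log N\ge\log^2M$ can be weakened to $N\ge M$.*

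The threshold depends on $b$ only through $b+\log M$. Waiting for a second solution, or for $\log M$ of them, does not move it.

## 7 Conclusions

We have shown that the polynomial dependence of GambleTA on the number of allocators cannot be replaced by a bound of the Exp4 type, by mixing shares or by any other method that solves each instance once. In the range of Theorem 3, we have determined how many solutions per instance restore a polynomial rate. For nearly independent runtimes, we have also determined the order of the exponent of that rate.

For arbitrary runtimes a gap remains: the exponent of the regret lies between $1-O(1/\log\kappa)$ and $1-\Omega(1/\kappa)$. Our lower bound concerns the speed of convergence to the best allocator, and is compatible with fast convergence to within a constant factor of it. ProbeTA has poor constants, and we have not counted its own computation time. It is meant to locate the threshold, and we have not tested it experimentally.

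## Appendix

We use several times the inequality
$$\sum_{|\theta|=r}\ \prod_{k\in\theta}v_k\le\frac1{r!}\Big(\sum_kv_k\Big)^r\qquad(v_k\ge0), \tag{3}$$
which follows by expanding the right-hand side.

### A.1 Proof of Theorem 1

**The instances.** Let $T=\log(2^{r+2}/\rho)$. Under $\nu$, the runtimes are independent, with survival function
$$\bar F(x)=\begin{cases}e^{-x},&0\le x\le T,\\ e^{-T}(T+1-x),&T\le x\le T+1,\\ 0,&x\ge T+1.\end{cases}$$
Note that $\bar F(x)\le e^{-x}$ everywhere.

Let $\phi(x)=1$ for $x>\log2$, and $\phi(x)=-1$ otherwise. Then $\phi(t_k)$ has mean zero, and for $x<T+1$
$$E_\nu\{\phi(t_k)\mid t_k>x\}=\psi(x),\qquad\text{where }\psi(x)=\min\{e^x-1,1\}.$$
The function $\psi$ is nondecreasing and log-concave, and $\psi(x)\le x/\log2$.

Fix any family $\Theta$ of $N$ distinct $r$-subsets of the algorithms. Allocator $\theta\in\Theta$ gives share $1/r$ to each member of $\theta$, so its loss is at most $r(T+1)=\mathcal L$.

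Let $P_\theta$ have density $1-\rho\prod_{k\in\theta}\phi(t_k)$ with respect to $\nu$. This density lies in $[1/2,3/2]$, so the runtimes are nearly independent, with the same model $\nu$ for every $\theta$. Moreover,
$$P_\theta(x<t)=\prod_k\bar F(x_k)\cdot\Big(1-\rho\prod_{k\in\theta}\psi(x_k)\Big). \tag{4}$$

**The loss of a schedule.** Define
$$G_\theta(x)=\int_0^\infty e^{-\tau}\prod_{k\in\theta}\psi(x_k(\tau))\,d\tau,\qquad \Delta=\int_0^\infty e^{-\tau}\psi(\tau/r)^r\,d\tau.$$
Monotonicity and log-concavity of $\psi$ give $0\le G_\theta(x)\le\Delta$. Restricting the second integral to $\tau\ge r\log2$ gives $\Delta\ge2^{-r}$.

By (1), (4) and $\bar F(x)\le e^{-x}$, allocator $\theta$ has expected loss at most $1-\rho\Delta$ under $P_\theta$. For an arbitrary schedule $x$, integrating (4) over $\tau\le T$ gives
$$E_\theta\{l(x,t)\}\ge1-e^{-T}-\rho G_\theta(x). \tag{5}$$

No schedule is good for many $\theta$. By (3) and $N\ge4\cdot3^r$,
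$$\frac1N\sum_\theta G_\theta(x)\le\frac1N\int_0^\infty e^{-\tau}\frac{(\tau/\log2)^r}{r!}\,d\tau\le\frac{(3/2)^r}N\le\frac\Delta4. \tag{6}$$

**The information in one instance.** Condition on the learner's random seed and on the past. The *record* of the instance consists of the set of algorithms that finished, and the final time $x_k$ spent on each algorithm. It determines everything the learner saw.

Under $\nu$, the runtimes of the unfinished algorithms remain independent after each solution, each conditioned only on exceeding the time spent on it. The same is true at the end of the instance, because the learner's decisions depend only on what it has seen.

Put $\xi_k=\phi(t_k)$ if $a_k$ finished, and $\xi_k=\psi(x_k)$ otherwise. The likelihood ratio of the record, under $P_\theta$ relative to $\nu$, is the conditional mean of the density. This equals $1-\rho\,\Xi_\theta$, where
$$\Xi_\theta=\prod_{k\in\theta}\xi_k,\qquad E_\nu\{\Xi_\theta\}=0.$$
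Since $-\log(1-v)\le v+v^2$ for $|v|\le1/2$, the Kullback–Leibler divergence of the record's law under $\nu$ from its law under $P_\theta$ is at most $\rho^2E_\nu\{\Xi_\theta^2\}$.

Consider the accumulated hazard $V=-\sum_k\log\bar F(x_k)$. It grows continuously as the learner works. Under $\nu$, given what has happened up to the start of the instance or up to a solution, the probability that it grows by more than $v$ before the next solution is at most $e^{-v}$.

There are at most $b$ such phases. Hence the final value of $V$ is stochastically dominated by a sum of $b$ independent exponentials of mean 1, and
$$E_\nu\{V^r\}\le b(b+1)\cdots(b+r-1)\le(b+r-1)^r.$$

At most $b$ algorithms finish, and each of the others has $\xi_k^2\le x_k/\log2$. Therefore $\sum_k\xi_k^2\le b+V/\log2$. Using (3), Minkowski's inequality and $r!\ge(r/e)^r$, we get
$$\sum_\theta E_\nu\{\Xi_\theta^2\}\le\frac{\big((1+1/\log2)(b+r-1)\big)^r}{r!}\le A. \tag{7}$$

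**Averaging.** This step follows [2]. Let $\delta_\theta$ be the total variation distance between the laws of the whole game, including the seed, under $\nu$ and under $P_\theta$. The chain rule, (7), and the inequalities of Pinsker and Jensen give
$$\frac1N\sum_\theta\delta_\theta\le\sqrt{\frac{\rho^2MA}{2N}}\le\frac14.$$

Let $x^{(i)}$ be the schedule with which the learner starts instance $i$. The sum $\sum_iG_\theta(x^{(i)})$ lies in $[0,M\Delta]$, so its mean under $P_\theta$ exceeds its mean under $\nu$ by at most $M\Delta\delta_\theta$. Together with (6), this shows that for some $\theta$ its mean under $P_\theta$ is at most $M\Delta/2$.

The learner pays at least the time to the first solution. By (5), its regret under this $P_\theta$ is at least
$$M\rho\Delta-\frac{M\rho\Delta}2-Me^{-T}\ \ge\ \frac{M\rho2^{-r}}2-\frac{M\rho2^{-r}}4\ =\ \frac{\rho M}{2^{r+2}}.\qquad\square$$

### A.2 Proof of Lemma 1

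Let $Z=|\{k:t_k\le x_k\}|$, so that $x<t$ if and only if $Z=0$. Given $t$, the variable $Z_S$ is binomial with parameters $Z$ and $1/u$.

For a random nonnegative integer $D$, put
$$f(m)=(1-u)^mP(D\ge m).$$
Then $|f|\le E\{u^D\}$. If $Z=0$, then $f(Z_S)=1$. If $Z\ge1$, then
$$\begin{aligned}E\{f(Z_S)\mid t\}&=(1-1/u)^Z\sum_m(-1)^m\binom ZmP(D\ge m)\\&=(1-1/u)^Z\,E_D\Big\{(-1)^D\binom{Z-1}D\Big\}.\end{aligned} \tag{8}$$

**Arbitrary runtimes.** Take $w\equiv1$, and let $D$ be Poisson with mean $d=(h\log2)/u$. Then $E\{u^D\}=e^{d(u-1)}\le2^h$.

The last expectation in (8) equals $e^{-d}\mathrm{La}_{Z-1}(d)$, where
$$\mathrm{La}_q(d)=\sum_m\binom qm\frac{(-d)^m}{m!}$$
is the Laguerre polynomial. It satisfies $|\mathrm{La}_q(d)|\le e^{d/2}$ for all $q$ and all $d\ge0$ [15, 22.14.12]. The error is therefore at most $e^{-d/2}=2^{-h/(2u)}$, for every $t$.

**Nearly independent runtimes.** Take $d=\lfloor h/\log_2u\rfloor+1$ and $D=d-1$, so that $u^D\le2^h$. Let $\lambda=\sum_k\nu(t_k\le x_k)$, and set $w(x)=\mathbf 1[\lambda\le d/4]$.

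If $w(x)=0$, the error is $P(Z=0)\le2e^{-\lambda}\le2e^{-d/4}$.

If $w(x)=1$, we use (8) and $\binom{Z-1}{d-1}\le\binom Zd$ for $Z\ge1$. By the density bound and (3), the error is at most
$$2E_\nu\Big\{\binom Zd\Big\}\le\frac{2\lambda^d}{d!}\le2(e/4)^d\le2e^{-d/4}.$$
Since $d\ge h/\log_2u$, the claim follows. $\square$

### A.3 Proof of Lemma 2

Give $\Omega=\{1,\dots,N\}\times[0,\Lambda]$ the product of $p$ and the uniform law. This measure has no atoms. For $\omega=(j,\tau)$, write $x(\omega)=x^j(\tau)$.

We build a tree. Each node $v$ carries a set $\Omega_v\subseteq\Omega$, a set $B_v$ of runtime vectors, and a list of *unresolved* algorithms. The root carries $\Omega$, all runtime vectors, and $S$. A node is a leaf if its list is empty or its depth is $10h$.

At any other node, let $k$ be the first unresolved algorithm, and let $m\in[0,\Lambda]$ be a median of $x_k$ on $\Omega_v$. Partition $\Omega_v$ into sets $\Omega^-$ and $\Omega^+$ of equal measure, with $x_k\le m$ on the first and $x_k\ge m$ on the second. This is possible because there are no atoms.

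Also split $B_v$ according to whether $t_k>m$. This gives four children, and $k$ is resolved in two of them:

- in the child with $\Omega^-$ and $t_k>m$, we have $x_k<t_k$;
- in the child with $\Omega^+$ and $t_k\le m$, we have $t_k\le x_k$.

The products $\Omega_v\times B_v$ over the leaves partition all pairs $(\omega,t)$. On a leaf with an empty list, $Z_S$ is constant, and we set $g_v=f(Z_S)$. On the other leaves we set $g_v=-2^h$. Define
$$y'_j=\sum_{\text{leaves }v}g_v\,\mathbf 1[t\in B_v]\int_0^\Lambda w(x^j(\tau))\,\mathbf 1[(j,\tau)\in\Omega_v]\,d\tau. \tag{9}$$
Since $f\ge-2^h$ and $w\ge0$, we have $y'_j\le y_j$.

Now fix $t$ and draw $\omega$ at random. Each step down the tree resolves an algorithm with conditional probability exactly $1/2$. Let $X$ be binomial with parameters $10h$ and $1/2$. The probability of ending with a nonempty list is at most
$$P(X<2h)\le2^{2h}E\{2^{-X}\}=2^{2h}(3/4)^{10h}\le2^{-2h}.$$
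On that event the integrand changes by at most $2^{h+1}$. Hence $\sum_jp_j(y_j-y'_j)\le2^{1-h}\Lambda$.

Finally, $\mathbf 1[t\in B_v]$ is a product of at most $10h$ factors, each of the form $\mathbf 1[t_k>m]$ or $1-\mathbf 1[t_k>m]$. It expands into at most $2^{10h}$ terms $\pm\mathbf 1[z<t]$, with $z\in[0,\Lambda]^K$ supported on $S$.

There are at most $4^{10h}$ leaves. Thus (9) is a sum of $Q\le2^{30h}$ such indicators, the same for every $j$, with coefficients of magnitude at most $2^h\Lambda$. Draw one term uniformly, and let $c_j$ be $Q$ times its coefficient. $\square$

### A.4 Proof of Theorem 2

Only the first case of a probe can produce more than one solution, and it produces at most $|S|\le b$. So ProbeTA is a $b$-learner.

Let $\Lambda_i$ be the cap at the start of instance $i\ge2$. It is positive, nondecreasing in $i$, and at most $\mathcal L$. Write $\bar l_j(i)=\min\{l_j(i),\Lambda_i\}$. Let $\tilde l_j(i)$ equal $\hat y_j/\gamma$ on a probe, and 0 otherwise. Note that
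$$|\hat y_j|\le2^{31h}\Lambda_i\le M^{1/8}\Lambda_i.$$

**Bias.** We have $P(|S|>n)\le\binom Knu^{-n}\le(e/6)^n\le2^{-2h}$, and $|y_j|\le2^h\Lambda_i$. Discarding large subsets therefore adds a bias of at most $2^{-h}\Lambda_i$.

Put $\epsilon=\epsilon_0+3\cdot2^{-h}$. Conditionally on the past and on the announced schedules, Lemmas 1 and 2 give
$$E\{\tilde l_j\}\le E\{\bar l_j\}+\epsilon\mathcal L\ \text{ for all }j,\qquad E\langle p,\bar l\rangle\le E\langle p,\tilde l\rangle+\epsilon\mathcal L. \tag{10}$$

**Exponential weights.** The rates $\eta_i=\eta/\Lambda_i$ are nonincreasing, and $\eta_i|\tilde l_j(i)|\le\eta M^{1/8}/\gamma\le1$. Define
$$\Phi_i(\alpha)=-\frac1\alpha\log\Big(\frac1N\sum_je^{-\alpha\tilde L_j(i)}\Big).$$
This is nonincreasing in $\alpha>0$, by the power mean inequality, and $\Phi_1=0$. From $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get
$$\Phi_i(\eta_i)-\Phi_{i-1}(\eta_i)\ge\langle p(i),\tilde l(i)\rangle-\eta_i\langle p(i),\tilde l(i)^2\rangle.$$

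Sum over $i$, using the monotonicity in $\alpha$ and $\Phi_M(\eta_M)\le\tilde L_j(M)+(\log N)/\eta_M$. Taking expectations gives, for every $j$,
$$E\Big\{\sum_i\langle p(i),\tilde l(i)\rangle-\tilde L_j(M)\Big\}\le\mathcal L\Big(\frac{\log N}\eta+\frac{\eta M^{5/4}}\gamma\Big)\le2\mathcal LM^{5/6}. \tag{11}$$

**Total loss.** The first instance costs at most $\mathcal L$. An instance with a probe costs at most $(n+1)\mathcal L$, and there are at most $M^{5/6}$ of these in expectation. Any other instance costs $\bar l_I(i)+\Lambda_{i+1}-\Lambda_i$, and the increments of the cap sum to at most $\mathcal L$.

By (10) and (11), the regret is therefore at most
$$\mathcal L\big[2+(n+3)M^{5/6}+2\epsilon M\big].$$

Since $h\ge(\log_2M)/500$, we have $n\ge(b+\log M)/251$, and so $u\le1506\kappa$. Also $n=O(M^{1/12})$ and $2^{-h}\le M^{-1/500}$. The two values of $\epsilon_0$ in Lemma 1 are at most $M^{-c/\kappa}$ and $2M^{-c/\log\kappa}$, respectively. Substituting gives both bounds. $\square$

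### A.5 Proof of Theorem 3

The upper bounds are those of Theorem 2. For the lower bounds, let
$$r=\Big\lceil\frac{\log(2M)}{\log(\kappa/7)}\Big\rceil.$$
As $\kappa\ge52$, we have $\log(\kappa/7)\ge\max\{2,\frac12\log\kappa\}$, and $M\ge K\ge52$. It follows that $r\le\log M$ and $r\le2+2\log M/\log\kappa$.

Apply Theorem 1 with $N'=\binom Kr$ allocators. This is allowed because $N'\ge(K/r)^r\ge\kappa^r\ge4\cdot3^r$. Also $N'\le K^r\le N$, so we can add copies to reach $N$ allocators. We have
$$\frac{N'}A\ge\Big(\frac K{7(b+r-1)}\Big)^r\ge(\kappa/7)^r\ge2M,$$
so $\rho=1/2$ and $\mathcal L=O(r^2)$. After dividing all runtimes by $\mathcal L$, the regret is at least
$$cM2^{-r}/r^2\ge cMe^{-r}\ge cM^{1-2/\log\kappa}.$$
The model $\nu$ in this example is fixed, so the bound applies to both $R^{\rm ind}$ and $R$.

For $b=1$ and $N\ge M$, use instead $N'=M$ and $r=\lceil\log M/\log\kappa\rceil$. Then $\binom Kr\ge\kappa^r\ge M$, and $4\cdot3^r\le12M^{\log3/\log52}\le M$. Here $1/\rho=O(7^{r/2})$, so again $\mathcal L=O(r^2)$. By (2), the rescaled regret is at least
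$$cM6^{-r}/r^2\ge cMe^{-2r}\ge cM^{1-2/\log\kappa}.$$

If $\kappa$ is bounded along a sequence, Theorem 2 gives regret $M^{1-\Omega(1)}$. If it is unbounded, the lower bound is $M^{1-o(1)}$ along a subsequence. $\square$
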